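# A Short Proof of the Regret Bounds for (Locally) Differentially Private Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2020) gave upper and lower regret bounds for Combinatorial Semi-Bandits (CSB) under Differential Privacy (DP) and Local Differential Privacy (LDP), including the optimal rate $\Theta(\frac{mB_\infty^2\ln T}{\varepsilon^2\Delta})$ under $\varepsilon$-LDP. We give a short, elementary proof. All upper bounds come from one geometric sum, and all lower bounds from one application of Cauchy–Schwarz. The only concentration result used is Hoeffding's inequality. Our bounds are at least as strong as the original ones, apart from a factor $K$ in one term of the DP lower bound. We prove that this factor is incorrect.

## 1 Introduction

In a stochastic Multi-Armed Bandit (MAB), a learner repeatedly picks one of $m$ arms and sees its outcome. In CSB it picks up to $K$ arms at once, and the reward may be non-linear. When outcomes belong to users, the learner should protect them, either in its decisions (DP) or already at collection (LDP).

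The main theorem of Chen et al. (2020), cited below as [C], says that in three settings this protection need not worsen the dependence of the regret on $K$. These are $B_\infty$-smooth rewards under LDP and under DP, and $B_1$-smooth rewards under DP. The theorem is summarized in [C, Table 1] and stated in parts as [C, Theorems 3–9].

**Main Difficulty:** The original proof treats the settings separately. The LDP upper bound uses auxiliary counters and concentration for sums of Laplace variables. The DP upper bound uses tree-based aggregation and a second regret analysis, and a third analysis is omitted. The lower bounds use a KL decomposition and two Pinsker-type inequalities. They also import four results: two earlier regret lower bounds, a KL contraction theorem, and a coupling lemma.

**Our Contributions:** We prove the bounds of Table 1 without these tools.

**(1)** We prescribe the accuracies $1,\frac12,\frac14,\dots$ to which each mean is learned. Privacy then affects only the number of samples needed for each accuracy, so one count gives every upper bound. It allows approximation oracles, correlated outcomes and arm-dependent gaps. Under DP it saves at least a factor $\ln T$ in both terms.

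**(2)** We derive every lower bound from a second moment of the likelihood ratio. Both kinds of privacy enter through the same inequality between two numbers, (4) below.

**(3)** Two statements of [C] need correction. We do not prove the term $\Omega(mKB_1\ln T/\varepsilon)$ of [C, Theorem 9], because it is false. We prove $\Omega(mB_1\ln T/\varepsilon)$, which is tight up to logarithms of $KB_1/\Delta$. Also, the rate in [C, Theorem 4] is correct, but the algorithm printed there needs a small repair to attain it.

Section 2 fixes notation, and Sections 3 and 4 contain the whole proof. The appendices justify (3) and apply our count to the algorithms of [C]. The proof does not depend on them.

| Setting | Upper bound | Lower bound | In [C] |
|---|---|---|---|
| $B_\infty$, LDP | $\frac{mB_\infty^2}{\varepsilon^2\Delta}$ | $\frac{mB_\infty^2}{\varepsilon^2\Delta}$ | Theorems 3–5 |
| $B_\infty$, DP | $\frac{mB_\infty^2}{\Delta}+\frac{mB_\infty h}{\varepsilon}$ | $\frac{mB_\infty^2}{\Delta}+\frac{mB_\infty}{\varepsilon}$ | proofs omitted |
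| $B_1$, LDP | $\frac{mK^2B_1^2}{\varepsilon^2\Delta}$ | $\frac{mKB_1^2}{\varepsilon^2\Delta}$ | Section 4.1 |
| $B_1$, DP | $\frac{mKB_1^2}{\Delta}+\frac{mKB_1h}{\varepsilon}$ | $\frac{mKB_1^2}{\Delta}+\frac{mB_1}{\varepsilon}$ | Theorems 7–9 |

*Table 1. The coefficient of $\ln T$ in our bounds, up to universal constants, for $\varepsilon\le1$. Here $h\le\log_2T$. The table of [C] abbreviates the DP sums as products, which we discuss in Section 4.3.*

### 1.1 Other Related Work

Our algorithm is assembled from known ideas. Optimism with an oracle is due to Chen et al. (2013), and querying only the least-known arm is the idea of [C]. Discarding small error terms is the reverse amortization of Wang and Chen (2017), which [C] also uses. Halving a target accuracy appears in Auer and Ortner (2010).

For private MAB, fresh batches replace the tree in Sajed and Sheffet (2019), Hu et al. (2021), and Azize and Basu (2022). The last two use per-arm schedules and are closest to our algorithm. Randomized response (Warner, 1965) is used for MAB by Gajane et al. (2018) and Ren et al. (2020). Chandak et al. (2023) treat private matroid bandits, and Wang et al. (2021) treat cascading bandits and $(\varepsilon,\delta)$-LDP. We know of no later proof of the full theorem of [C].

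The hard instance is that of Kveton et al. (2015), and changing one action's distribution goes back to Lai and Robbins (1985). Second moments of likelihood ratios are classical (Chapman and Robbins, 1951). Inequality (4) is the two-point case of an estimate of Duchi et al. (2013). For MAB, lower bounds under LDP were proved by Basu et al. (2019) and Ren et al. (2020), and under DP by Shariff and Sheffet (2018) and Azize et al. (2025).

## 2 Preliminaries

### 2.1 Combinatorial Semi-Bandits

There are $m$ base arms and a family $\mathcal S$ of super arms, each a subset of $[m]$ of size at most $K$. In round $t\le T$ the learner plays $S_t\in\mathcal S$. An outcome $X_t\in[0,1]^m$ is then drawn afresh from a fixed distribution with mean $\mu$. Only its coordinates in $S_t$ can be observed. We take $T\ge3$ and write $L=\ln T$. As in [C], the learner may know $T$.

**Assumption 1.** The expected reward $r_\mu(S)$ depends on the distribution only through $\mu$. It is nonnegative, and nondecreasing in each $\mu_i$.

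**Assumption 2 ($B_p$-bounded smoothness).** For all $S,\mu,\mu'$, we have $|r_\mu(S)-r_{\mu'}(S)|\le B_p\|\mu_S-\mu'_S\|_p$.

Nonnegativity is implicit in [C], in its treatment of oracle failures. To handle both norms together, put
$$(k,B)=(1,B_\infty)\ \text{ if }p=\infty,\qquad (k,B)=(K,B_1)\ \text{ if }p=1 .$$

Let $\mathrm{opt}_\mu=\max_S r_\mu(S)$. On input $u\in[0,1]^m$, an $(\alpha,\beta)$-oracle returns a super arm $S$. With probability at least $\beta$ it *succeeds*, meaning $r_u(S)\ge\alpha\,\mathrm{opt}_u$. The regret is
$$\mathrm{Reg}(T)=T\alpha\beta\,\mathrm{opt}_\mu-\mathbb E\sum_{t=1}^T r_\mu(S_t).$$
Put $\Delta_S=\max\{0,\alpha\,\mathrm{opt}_\mu-r_\mu(S)\}$ and $\Delta_{\max}=\max_S\Delta_S$. Let $\Delta^i_{\min}$ be the least positive $\Delta_S$ with $i\in S$, or $\infty$ if there is none. Let $\Delta=\min_i\Delta^i_{\min}$.

**Fact 1 (Hoeffding, 1963).** The average of $n$ independent $[0,1]$-valued variables differs from its mean by more than $x$ with probability at most $2e^{-2nx^2}$.

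### 2.2 (Local) Differential Privacy

**Definition 1 (DP; Dwork et al., 2006).** Let $\pi(s\mid x)$ be the probability of playing $s\in\mathcal S^T$ when the outcomes are $x=(x_1,\dots,x_T)$. An algorithm is $\varepsilon$-DP if $\pi(s\mid x)\le e^\varepsilon\pi(s\mid x')$ for all $s$ and all $x,x'$ that differ in one round.

**Definition 2 (LDP).** An algorithm is $\varepsilon$-LDP if in each round it receives only a random message computed from the observable outcomes, and changing those outcomes changes the probability of any set of messages by a factor of at most $e^\varepsilon$. The randomization may depend on $S_t$ and on the learner's past.

The distribution $\mathrm{Lap}(b)$ has density $e^{-|z|/b}/(2b)$, so $\Pr(|Z|>x)=e^{-x/b}$.

## 3 $B_\infty$-Bounded Smooth CSB under Privacy Constraints

This section settles the case $k=1$ under LDP. We keep $k$ general in the algorithm and in the lower bound, so that Section 4 can reuse them.

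### 3.1 One Algorithm for All Settings

> **Algorithm 1** (Level-CUCB)
>
> **Input:** batch sizes $n_0,n_1,\dots$ and a mean estimator.
>
> **Initialize:** every arm $i$ has level $\ell_i=0$ and index $u_i=1$.
>
> **For** $t=1,\dots,T$:
> 1. Play $S_t=\mathrm{Oracle}(u)$.
> 2. Query a set $A_t\subseteq S_t$. If $k=1$, it consists of the first arm of lowest level in $S_t$. If $k=K$, it is $S_t$.
> 3. For each arm $i$ that has now been queried $n_\ell$ times at its current level $\ell$, compute an estimate $\hat\mu$ from those $n_\ell$ answers. Set $u_i$ to the point of $[0,1]$ nearest to $\hat\mu+2^{-\ell-2}$, and set $\ell_i=\ell+1$.

Call an estimate *accurate* if $|\hat\mu-\mu_i|\le2^{-\ell-2}$. If all estimates are accurate, then at the start of each round $t$,
$$\mu_i\le u_{t,i}\le\mu_i+2^{-\ell_{t,i}}\qquad\text{for all }i.\tag{1}$$

Let $\delta$ be the probability that (1) ever fails. Since $A_t$ is chosen before $X_t$ is drawn, the successive queried outcomes of one arm are i.i.d. (extend them by independent copies after round $T$). Each estimate uses a fixed block of this sequence, and each arm completes at most $T$ blocks. Hence, by a union bound, $T\delta\le cm$ whenever each block gives an inaccurate estimate with probability at most $c/T^2$.

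**Lemma 1.** Let $H_i$ be the set of levels $\ell$ that can be reached in $T$ rounds and satisfy $2^\ell\le2kB/\Delta^i_{\min}$. Then
$$\mathrm{Reg}(T)\le2B\sum_{i=1}^m\sum_{\ell\in H_i}n_\ell2^{-\ell}+T\delta\Delta_{\max}.\tag{2}$$
In particular, if $n_\ell\le a4^\ell+b2^\ell$ for all $\ell$, then
$$\mathrm{Reg}(T)\le\sum_{i=1}^m\Big(\frac{8akB^2}{\Delta^i_{\min}}+2bB|H_i|\Big)+T\delta\Delta_{\max}.\tag{3}$$

*Proof.* Rewards are nonnegative and the oracle succeeds with probability at least $\beta$. So $\mathrm{Reg}(T)$ is at most the expected sum of $\Delta_{S_t}$ over the successful rounds. Runs in which (1) fails contribute at most $T\delta\Delta_{\max}$.

Suppose (1) holds, and take a successful round with $\Delta_{S_t}>0$. Monotonicity and smoothness give
$$\alpha\,\mathrm{opt}_\mu\le\alpha\,\mathrm{opt}_{u_t}\le r_{u_t}(S_t)\le r_\mu(S_t)+\sum_{i\in A_t}B2^{-\ell_{t,i}} .$$
Thus the last sum, which has at most $k$ terms, is at least $\Delta_{S_t}$. A term with $\ell_{t,i}\notin H_i$ is less than $\Delta^i_{\min}/(2k)\le\Delta_{S_t}/(2k)$. The remaining terms therefore total at least $\Delta_{S_t}/2$.

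Sum over rounds. Each pair $(i,\ell)$ occurs at most $n_\ell$ times, which proves (2). Then (3) follows from $\sum_{\ell\in H_i}2^\ell\le4kB/\Delta^i_{\min}$. ∎

### 3.2 Upper Bound under LDP

Let $k=1$ and $\varepsilon\le1$. The proof in [C] also uses $\varepsilon\le1$, and the first term of Theorem 6 rules out a $1/\varepsilon^2$ rate for large $\varepsilon$.

A user queried about arm $i$ sends one bit, which equals $1$ with probability $(1+\varepsilon X_{t,i})/3$. With $\bar Y$ the average bit in a batch, take
$$\hat\mu=(3\bar Y-1)/\varepsilon,\qquad n_\ell=\lceil144\cdot4^\ell L/\varepsilon^2\rceil .$$

**Theorem 1.** With these choices, the algorithm is $\varepsilon$-LDP.

*Proof.* The probability of a one lies in $[\frac13,\frac{1+\varepsilon}3]$, and that of a zero lies in $[\frac{2-\varepsilon}3,\frac23]$. In each interval the endpoints have ratio at most $1+\varepsilon\le e^\varepsilon$. ∎

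**Theorem 2.** On every $B_\infty$-bounded smooth instance, it satisfies
$$\mathrm{Reg}(T)\le\sum_{i=1}^m\frac{1160\,B_\infty^2\ln T}{\varepsilon^2\Delta^i_{\min}}+2m\Delta_{\max}.$$

*Proof.* An estimate is inaccurate only if $\bar Y$ differs from its mean by more than $\varepsilon2^{-\ell}/12$. By Fact 1 this has probability at most $2/T^2$. Apply (3) with $a=145L/\varepsilon^2$ and $b=0$. ∎

This is the bound of [C, Theorem 4], whose proof has the same additive term.

### 3.3 Lower Bounds

As in [C], lower bounds concern $\alpha=\beta=1$ and consistent algorithms. Let $N_S$ be the number of plays of $S$.

**Definition 3.** An algorithm is *consistent* if $\mathbb E N_S=o(T^c)$ for every outcome distribution, every suboptimal $S$ and every $c>0$.

Let $J=\lfloor m/k\rfloor\ge2$ and $\gamma=\Delta/(kB)\in(0,0.35)$. The super arms are $J$ disjoint blocks of $k$ arms, and the reward is $B\sum_{i\in S}X_{t,i}$. In each round, each block tosses one independent $0/1$ coin, which is the outcome of all its arms. Under $\mathbb P$, one block has mean $\frac12$ and the others have mean $\frac12-\gamma$. Every suboptimal block thus has gap $\Delta$.

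For a suboptimal block $S$, let $\mathbb P'$ be the law obtained by raising its mean to $\frac12+\gamma$. This makes $S$ the unique optimum.

**Lemma 2.** Fix a consistent algorithm and $\kappa>0$. Suppose that, for every $T$ and every suboptimal $S$, some record of the run that includes the actions has a likelihood ratio $\Lambda=d\mathbb P/d\mathbb P'$ with $\mathbb E'[\Lambda^2e^{-\kappa N_S}]\le1$. Then, under $\mathbb P$,
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\ln T}\ge\frac{(J-1)\Delta}{2\kappa}.$$

*Proof.* Put $n=L/(2\kappa)$. By Cauchy–Schwarz, Markov's inequality and consistency,
$$\mathbb P(N_S\le n)^2=\mathbb E'[\Lambda\mathbf 1\{N_S\le n\}]^2\le e^{\kappa n}\,\mathbb P'(N_S\le n)\le\sqrt T\,\frac{\mathbb E'[T-N_S]}{T-n}\longrightarrow0 .$$
So $\mathbb EN_S\ge(1-o(1))n$ for each of the $J-1$ suboptimal blocks. ∎

Privacy enters through one observation. Suppose $q_0,q_1\ge0$ are within a factor $e^\varepsilon$ of each other. Let $q$ and $q'$ be their weighted averages, with weight $\frac12-\gamma$ and $\frac12+\gamma$ on $q_1$ respectively. Then
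$$|q-q'|=2\gamma|q_1-q_0|\le\eta\min\{q_0,q_1\}\le\eta q',\qquad\text{where }\eta=2\gamma(e^\varepsilon-1).\tag{4}$$

**Theorem 3.** For every $\varepsilon>0$, every consistent $\varepsilon$-LDP algorithm satisfies, on this instance,
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\ln T}\ge\frac{(J-1)k^2B^2}{8(e^\varepsilon-1)^2\Delta}.$$
For $\varepsilon\le1$ the denominator is at most $24\varepsilon^2\Delta$.

*Proof.* Record the learner's random seed, the actions and the messages. Then $\Lambda=\prod_t\lambda_t$, where $\lambda_t$ is the ratio of the two conditional densities of message $t$, given the past and $S_t$.

If $S_t\ne S$, then $\lambda_t=1$. If $S_t=S$, apply (4) to the message densities $q_0,q_1$ for the two values of the coin. This gives $|\lambda_t-1|\le\eta$. Under $\mathbb P'$ the conditional mean of $\lambda_t$ is $1$, so that of $\lambda_t^2$ is at most $1+\eta^2\le e^{\eta^2}$.

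Each factor $\lambda_t^2e^{-\eta^2\mathbf 1\{S_t=S\}}$ therefore has conditional mean at most $1$. Their product has mean at most $1$, and Lemma 2 applies with $\kappa=\eta^2$. ∎

For $k=1$ the numerator is $(m-1)B_\infty^2$, which matches Theorem 2. This is [C, Theorem 5], with constants $8$ and $24$ in place of $64$ and $128$.

## 4 $B_1$-Bounded Smooth CSB under Privacy Constraints

### 4.1 Bounds under LDP

A $B_1$-bounded smooth reward is $B_\infty$-bounded smooth with $B_\infty=KB_1$. Theorem 2 therefore gives regret $O\big(\sum_i\frac{K^2B_1^2\ln T}{\varepsilon^2\Delta^i_{\min}}+m\Delta_{\max}\big)$. When $K$ divides $m$, Theorem 3 with $k=K$ has numerator $(m-K)KB_1^2$, which gives [C, Theorem 6].

### 4.2 Upper Bound under DP

The rest of this section covers both $k=K$ and $k=1$. Give each batch an independent noise $Z\sim\mathrm{Lap}(k/\varepsilon)$, and take
$$\hat\mu=\frac{\text{sum of the batch}+Z}{n_\ell},\qquad n_\ell=\big\lceil(64\cdot4^\ell+16\cdot2^\ell k/\varepsilon)L\big\rceil .$$

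**Theorem 4.** With these choices, the algorithm is $\varepsilon$-DP.

*Proof.* Fix an action sequence $s$. Levels and queries depend only on the actions, so $s$ determines the batches. Let $\sigma(x)$ be the vector of sums of the completed batches, and let $f$ be the joint density of their noises.

The indices $u_t$ are functions of the vector $y$ of noisy sums. With $G(y)=\prod_t\Pr(\mathrm{Oracle}(u_t)=s_t)$, we have
$$\pi(s\mid x)=\int G(y)\,f(y-\sigma(x))\,dy.\tag{5}$$
Changing one round of $x$ moves at most $k$ coordinates of $\sigma(x)$, each by at most $1$. This changes the integrand by a factor of at most $e^\varepsilon$. ∎

**Theorem 5.** Let $h_i=\max\{0,\log_2(4kB/\Delta^i_{\min})\}$. The algorithm satisfies
$$\mathrm{Reg}(T)\le\sum_{i=1}^m\Big(\frac{520\,kB^2}{\Delta^i_{\min}}+\frac{32\,kB}{\varepsilon}\min\{h_i,\log_2T\}\Big)\ln T+3m\Delta_{\max}.$$

*Proof.* By Fact 1, the sampling error exceeds $2^{-\ell-3}$ with probability at most $2/T^2$. By the Laplace tail, $|Z|/n_\ell$ exceeds $2^{-\ell-3}$ with probability at most $1/T^2$. Apply (3) with $a=65L$ and $b=16kL/\varepsilon$.

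By definition $|H_i|\le h_i$. Also $|H_i|\le\log_2T$, because reaching level $\ell\ge1$ requires $T\ge n_{\ell-1}\ge2^{\ell+1}$. ∎

For $k=K$ this improves the bound of [C, Theorem 8]. Its factor $\ln^2T$ becomes $\ln T$, and its factor $\ln^3T\,\ln(\cdot)$ becomes at most $O(\ln^2T)$.

### 4.3 Lower Bound under DP

**Theorem 6.** For every $\varepsilon>0$, every consistent $\varepsilon$-DP algorithm satisfies, on the instance of Section 3.3,
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\ln T}\ge(J-1)\max\Big\{\frac{k^2B^2}{64\Delta},\ \frac{kB}{4(e^\varepsilon-1)}\Big\}=\Omega\Big(\frac{mkB^2}{\Delta}+\frac{mB}{\varepsilon}\Big).$$

*Proof.* The first term needs no privacy. In the proof of Theorem 3, let the message be the coin itself. When $S_t=S$, the conditional variance of $\lambda_t$ is $4\gamma^2/(\frac14-\gamma^2)\le32\gamma^2$. So Lemma 2 applies with $\kappa=32\gamma^2$.

For the second term, record only the action sequence $s$. Its probability is the average of $\pi(s\mid X)$ over the coins. Of the coins of block $S$, only the $N_S$ observed ones affect $\pi(s\mid X)$. Raise their means from $\frac12-\gamma$ to $\frac12+\gamma$, one coin at a time.

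At each step, let $q_0,q_1$ be the averages of $\pi(s\mid X)$ with the current coin fixed to $0$ and to $1$. By DP they are within a factor $e^\varepsilon$, so (4) gives $q\le(1+\eta)q'$. Multiplying over the steps gives $\Lambda\le e^{\eta N_S}$. Hence $\mathbb E'[\Lambda^2e^{-\eta N_S}]\le\mathbb E'\Lambda=1$, and Lemma 2 applies with $\kappa=\eta$.

For the $\Omega$ form, note that $(J-1)k\ge m/3$. If $\varepsilon\le1$, then $e^\varepsilon-1\le2\varepsilon$. If $\varepsilon>1$, then $B/\varepsilon\le kB^2/\Delta$. ∎

The table of [C] writes the DP rates as $\tilde\Theta(\frac{mkB^2\ln T}{\varepsilon\Delta})$, describing the product as shorthand for common parameter regimes. For $\varepsilon\le1$, our results recover it as follows.

- Theorem 5 gives the product as an upper bound when $k=1$ or $\Delta\le B_1$. Theorem 7 in Appendix B gives it for every $\Delta$ as $T\to\infty$.
- Theorem 6 gives it as a lower bound when $\varepsilon$ or $\Delta/(kB)$ is of constant order. When both tend to $0$, Theorems 5 and 7 show that the true rate is smaller.

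## 5 Conclusion and Future Work

The regret bounds for private CSB follow from two short lemmas. In the upper bounds, privacy determines only the batch sizes $n_\ell$. In the lower bounds, it determines only $\kappa$, which is $\eta^2$ under LDP and $\eta$ under DP. We have not addressed the gap of a factor $K$ that [C] leaves for $B_1$-bounded smooth rewards under LDP.

## Appendices

### A. The Algorithms of [C]

These algorithms use the index $\min\{\tilde\mu+\rho(n),1\}$. Here $\tilde\mu$ is a noisy mean of the arm's $n$ queried outcomes, $\rho(n)=\sqrt{c/n}+d/n$ with $c\ge1$, and $\rho(0)=\infty$.

Define an arm's level as the largest $\ell\ge0$ with $2^{-\ell}\ge\min\{1,2\rho(n)\}$. A least-queried arm then has lowest level, and $|\tilde\mu-\mu_i|\le\rho(n)$ implies (1). At level $\ell$ we have $\rho(n)>2^{-\ell-2}$, so $n<\max\{64c4^\ell,8d2^\ell\}$.

The proof of Lemma 1 therefore gives (3) with $a=65c$ and $b=8d$. The algorithms skip the oracle when an index is negative. We count such rounds as successful, which is harmless because they occur only when (1) fails. It remains to bound $\delta$.

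**CUCB-DP** [C, Algorithm 3] has $c=4\ln(mT)$ and $d=12KL^3/\varepsilon$. Fact 1 bounds all sampling errors by $\sqrt{c/n}$, except with probability $2m/T$.

Put $D=\lceil\log_2T\rceil$. The tree holds at most $4mT$ Laplace variables of scale at most $2KD/\varepsilon$, and each noisy sum uses at most $D$ of them. Except with probability $4m/T$, none exceeds $2L$ times its scale in absolute value. The noise in each sum is then at most $4KD^2L/\varepsilon$, which is at most $d$ for $T\ge32$. Hence
$$\mathrm{Reg}(T)=O\Big(\sum_i\frac{KB_1^2\ln(mT)}{\Delta^i_{\min}}+\sum_i\frac{KB_1h_i\ln^3T}{\varepsilon}+m\Delta_{\max}\Big).$$
Since $h_i$ does not depend on $T$, this implies [C, Theorem 8] for large $T$, which the original proof also assumes.

**CUCB-LDP2** [C, Algorithm 2] adds $\mathrm{Lap}(1/\varepsilon)$ noise to each answer, and has $c=32L/\varepsilon^2$ and $d=0$. Let $W_n$ be the sum of an arm's first $n$ noises. For $0\le\theta\le1/\sqrt2$ we have $\mathbb Ee^{\theta\varepsilon W_n}=(1-\theta^2)^{-n}\le e^{2n\theta^2}$. Markov's inequality, with $\theta=\sqrt{L/n}$ and $\theta=1/\sqrt{2n}$ respectively, gives
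$$\Pr\big(\varepsilon W_n\ge4\sqrt{nL}\big)\le\begin{cases}T^{-2}&\text{if }n\ge2L,\\ e^{1-2\sqrt{2L}}&\text{for all }n\ge1.\end{cases}\tag{6}$$
The same holds for $-W_n$.

Repair the algorithm by keeping the index at $1$ while $n<2L$, a range in which the level is $0$. Ren et al. (2020) take a similar precaution. For $n\ge2L$ and $\varepsilon\le1$, (6) and Fact 1 give $|\tilde\mu-\mu_i|\le5\sqrt{L/n}/\varepsilon\le\rho(n)$, except with probability $4/T^2$. So $T\delta\le4m$, and (3) gives the bound of [C, Theorem 4].

Some repair is necessary. Take $\varepsilon=1$, an exact oracle, and a two-armed MAB with constant outcomes $1$ and $\frac12$. With probability at least $\frac18e^{-\rho(1)-1}=T^{-o(1)}$, the first noise of the better arm lies in $[-\rho(1)-1,-\rho(1)-\frac34]$. Its index after one play is then in $[0,\frac14]$.

Independently, by (6) and a union bound, the other index stays at least $\frac12$ throughout with probability $1-o(1)$. On both events the better arm is played at most once. The unrepaired algorithm thus has regret $T^{1-o(1)}$.

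### B. The Factor $K$ in Theorem 9 of [C]

For $m\ge2K$ and $\Delta/(KB_1)<0.35$, that theorem asserts that consistent $\varepsilon$-DP algorithms have regret $\Omega(mKB_1\ln T/\varepsilon)$ for large $T$. Its proof changes $K-1$ arms shared by all suboptimal super arms, but counts the plays of only one of those super arms. The following theorem refutes the assertion itself. It uses the norm-based noise of Hardt and Talwar (2010), in the $\ell_\infty$ form of Steinke and Ullman (2016).

**Theorem 7.** Let $h_i$ be as in Theorem 5 with $k=K$. Some $\varepsilon$-DP algorithm satisfies, on every $B_1$-bounded smooth instance,
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\ln T}\le\sum_{i=1}^m\Big(\frac{512\,KB_1^2}{\Delta^i_{\min}}+\frac{128\,B_1h_i^3}{\varepsilon}\Big).$$

*Proof.* Modify the algorithm of Section 4.2 with $k=K$. Put $\varepsilon_\ell=\varepsilon/(2(\ell+1)^2)$, so that $\sum_\ell\varepsilon_\ell<\varepsilon$. For each level $\ell<T$, draw an independent vector $Z_\ell\in\mathbb R^m$ with density proportional to $e^{-\varepsilon_\ell\|z\|_\infty}$. Its $i$th coordinate is the noise of arm $i$ at level $\ell$.

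Formula (5) still holds, with $\sigma$ set to zero on uncompleted batches. One round moves each coordinate of $\sigma$ by at most $1$, so it changes the integrand by a factor of at most $\prod_\ell e^{\varepsilon_\ell}\le e^\varepsilon$. The algorithm is therefore $\varepsilon$-DP.

Rescaling the integral gives $\mathbb Ee^{\varepsilon_\ell\|Z_\ell\|_\infty/2}=2^m$. By Markov's inequality, $\|Z_\ell\|_\infty\le(2m+4L)/\varepsilon_\ell$ except with probability $T^{-2}$. Take
$$n_\ell=\big\lceil64\cdot4^\ell L+2^{\ell+3}(2m+4L)/\varepsilon_\ell\big\rceil .$$
As in Theorem 5, $T\delta\le3m$. As $T\to\infty$, the ratio $n_\ell2^{-\ell}/L$ tends to $64\cdot2^\ell+64(\ell+1)^2/\varepsilon$. Every $\ell\in H_i$ has $\ell+1\le h_i$, so (2) gives the claim. ∎

With an exact oracle this algorithm is consistent. Take $\varepsilon\le1$ and any instance with $\Delta=KB_1/4$, such as the one in [C]. Then $h_i\le4$, so
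$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\ln T}\le\frac{10240\,mB_1}{\varepsilon}.$$
For large $K$ this contradicts the asserted lower bound.

Knowledge of $T$ is not the cause. Restarting with horizons $2^{2^j}$, $j\ge1$, preserves privacy, since each user belongs to one run, and multiplies the asymptotic bound by at most $4$.
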